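\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand*{\ch}{\overline{c}}
\newcommand*{\cl}{\underline{c}}
\newcommand*{\vh}{\overline{v}}
\newcommand*{\Ph}{\overline{P}}

\title{Signalling quality by a low price: equilibrium selection with many firms and types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two or more firms privately draw i.i.d.\ marginal costs and compete in price. A lower cost comes with a higher quality. Consumers have a continuum of valuations, the lowest of which are priced out of the market. For any number of firms and any nondegenerate compactly supported cost distribution, the D1 criterion selects exactly one outcome among all equilibria, including asymmetric and mixed ones. Prices reveal quality, and the outcome is given by an explicit recursion when types are finitely many. No assumption on the shape of monopoly profit is needed. With two types, the Intuitive Criterion selects the same outcome. With three or more, it may leave pooling equilibria, however many firms compete.
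\end{abstract}

The seller with the lower cost is often also the one with the better product, and buyers rarely observe either attribute. A price cut then both undercuts the rivals and serves as evidence of quality. Such markets typically have many equilibria, because buyers can interpret an unexpected price in many ways. \citet[Theorem~9]{heinsalu2019} obtains a unique prediction from the Intuitive Criterion when there are two firms and two types, and the good type's monopoly profit rises in price up to the bad type's cost. This paper removes all three restrictions. Going beyond two types uses the stronger D1 criterion, and the Intuitive Criterion is shown not to suffice there.

In the markets studied here, any number of firms draw their costs independently from a common distribution with compact support. The distribution may be discrete, continuous or neither. Quality decreases in cost. Consumer valuations fill an interval, with the keenest consumers willing to pay the cost of the worst product, and the least keen unwilling to pay more for a product than any inferior product costs to make.

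The main result (Theorem~\ref{thm:main}) is that an equilibrium passing D1 exists and that all such equilibria have the same profits, transaction prices and traded qualities. Symmetry and separation are conclusions, not assumptions. Every type except the worst earns a positive profit, and mixes if it has positive prior probability. The only indeterminacy in pricing is that the worst types of all but two firms may price above cost and sell nothing. With finitely many types, the price distributions are explicit, and gaps separate the price ranges of successive profitable types. These gaps have no counterpart with two types.

For two types, the Intuitive Criterion delivers the same conclusion for any number of firms, even if some consumers are indifferent to quality (Theorem~\ref{thm:two}). This contains the theorem of \citet{heinsalu2019} as a special case. For any larger finite number of types and any number of firms, the Intuitive Criterion permits pooling if all consumers rank the qualities strictly and the two highest costs are close (Proposition~\ref{prop:three}).

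\textbf{Literature.}
The closest work is \citet{heinsalu2019}, whose model is extended here and from which comes the idea that a good firm breaks pooling by cutting price. \citet{janssen+roy2015} derive the corresponding symmetric equilibrium for two firms, two types and identical consumers. \citet{heinsalu2018} studies low prices as signals under costly search on a price grid, and discusses informally how more firms or types would affect that model.

When quality is costly, high prices signal it. \citet{janssen+roy2010} and \citet{daughety+reinganum2008} study symmetric equilibria of such oligopolies with two types. In a model with disclosure, the online appendix of \citet{janssen+roy2022} treats three types and points to difficulties with a continuum.

The refinements are due to \citet{cho+kreps1987} and \citet{banks+sobel1987}. With one sender, it is known that the Intuitive Criterion loses force beyond two types, and that D1 selects the least-cost separating outcome of \citet{riley1979} under suitable conditions \citep{cho+sobel1990,ramey1996}. The use of D1 against pooling below adapts their single-crossing argument. Their uniqueness results do not apply, because a firm's reward for a given belief depends on the strategies of its rivals, and may do so discontinuously.

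Without quality differences, the game is Bertrand competition with private costs \citep{hansen1988,spulber1995}, a relative of the first-price auction. The mixed strategies below have the form found by \citet{janssen+rasmusen2002} for firms that may be inactive. \citet{chawla+hartline2013} rule out asymmetric equilibria in a class of symmetric auctions by comparing bidders in pairs. Firms are compared in pairs here too, but a firm that copies a rival's price need not inherit the belief attached to it. The comparison is therefore made at the type where the two firms' profits differ most. The same comparison, applied to two equilibria, gives uniqueness. Existence uses finite approximation and Helly's selection theorem, in the spirit of \citet{athey2001}.

Section~\ref{sec:model} describes the market and the refinements. Section~\ref{sec:general} treats general type distributions and Section~\ref{sec:two} the Intuitive Criterion.

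\section{Model}
\label{sec:model}

There are $n\geq2$ firms. Firm $i$ privately observes its type $\theta_i$, which is its marginal cost. Types are i.i.d.\ with distribution $\lambda$, whose support $C\subset[0,\infty)$ is compact, with least element $\cl$ and greatest element $\ch>\cl$. Write $M(c):=\lambda([c,\ch])$ and $M^+(c):=\lambda((c,\ch])$. Both are positive for $c<\ch$.

A unit mass of consumers with unit demand is indexed by $v\in[0,\vh]$. The distribution of $v$ is atomless and has full support. Consumer $v$ values the product of type $c$ at $h(v,c)$, where $h$ is continuous, strictly increasing in $v$ and nonincreasing in $c$. All players are risk-neutral. Of the following assumptions, the first is maintained throughout and the second is imposed where stated.
\begin{enumerate}
\item[(A1)] $h(\vh,\ch)>\ch$, and $h(0,c)\leq c'$ for all types $c<c'$.
\item[(A2)] $h(v,c)>h(v,c')$ for all $v$ and all types $c<c'$ such that $h(v,c)\geq c'$.
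\end{enumerate}
A monopolist known to have type $c$ faces demand $Q(P,c):=\Pr(h(v,c)\geq P)$, which is continuous, nonincreasing in both arguments and positive for $P<h(\vh,\ch)$. Its profit, and its best profit under a price cap $P\geq c$, are
\[
R(P,c):=(P-c)Q(P,c),\qquad R^*(P,c):=\max_{p\in[c,P]}R(p,c).
\]
The negative correlation model of \citet{heinsalu2019} has $n=2$, $C=\set{0,c_B}$ and $h(v,c_B)=v$. It assumes (A1) and that $R(\cdot,0)$ increases on $[0,c_B]$.

The firms simultaneously choose prices in $[0,P_{\max}]$, where $P_{\max}>h(\vh,\cl)$. A strategy of firm $i$ is a joint distribution of $(P_i,\theta_i)$ with type marginal $\lambda$. Its support $\Gamma_i$ is compact and projects onto $C$. Consumers see all prices and hold a belief $\mu_i(P_i)\in\Delta C$ about firm $i$ that depends only on that firm's price. An \emph{offer} $(P,\mu)$ gives consumer $v$ the surplus $\int h(v,c)d\mu(c)-P$. The offer is written $(P,c)$ if $\mu$ is the point mass on $c$. Not buying gives zero.

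Let $d_i(P)$ be firm $i$'s expected demand at $P$, and let $\pi_i(c):=\sup_P(P-c)d_i(P)$. The function $\pi_i$ is nonnegative, nonincreasing and 1-Lipschitz. In a (perfect Bayesian) \emph{equilibrium}, $\mu_i$ is a conditional distribution of $\theta_i$ given $P_i$, consumers maximise surplus at all price profiles, and $(P_i-\theta_i)d_i(P_i)=\pi_i(\theta_i)$ almost surely (a.s.). Ties may be broken in any measurable way.

Let $D_i(P,c)$ be the probability, over $v$ and the rivals' equilibrium offers, that a consumer weakly prefers $(P,c)$ to not buying and to every rival's offer. This function is nonincreasing in both arguments and, by Fatou's lemma, upper semicontinuous. The offer $(P,c)$ yields demand at most $D_i(P,c)$. Any price strictly below $P$, with any belief concentrated on types at most $c$, yields at least $D_i(P,c)$ however ties are broken.

The refinements compare the demands that types need in order to match their equilibrium profits at a price $P$:
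\[
g_i(P,c):=\inf\set{x>0:(P-c)x\geq\pi_i(c)}.
\]
Thus $g_i(P,c)$ equals $\pi_i(c)/(P-c)$ if $P>c$, zero if $P=c$ and $\pi_i(c)=0$, and infinity otherwise. It is lower semicontinuous in $c$. The \emph{Intuitive Criterion} retains the types with $g_i(P,c)\leq D_i(P,\cl)$, which do not lose from $P$ under the best belief. \emph{D1} retains the types that minimise $g_i(P,\cdot)$.\footnote{Only positive demands enter $g_i$. As in the application of the Intuitive Criterion in \citet{heinsalu2019}, a price below a type's cost thus counts as a loss for that type, even if pessimistic consumers would not buy at it.}

An equilibrium \emph{fails} a criterion if some firm has a price of probability zero at which the retained set is nonempty and some type strictly gains, for every belief concentrated on the retained set and every best response of the consumers. Otherwise it \emph{passes}. An equilibrium passes if its own beliefs at such prices are concentrated on retained types. Passing D1 implies passing the Intuitive Criterion, which retains all minimisers of $g_i(P,\cdot)$ whenever it retains any type.

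\section{Results}
\label{sec:results}

The implications of the incentive constraints and the refinements for a single firm come first. They are then used to solve the market under D1, and finally under the Intuitive Criterion.

One observation about demand is used repeatedly. Fix the competing offers. The consumers who weakly prefer a given offer to these and to not buying form a closed set. If it is nonempty, call its least element $u$ the \emph{marginal consumer}. Suppose $u>0$, and a second offer is weakly better for everyone and strictly better for $u$. Then the second offer is acceptable to a strictly greater mass, because by continuity it also attracts an interval of consumers below $u$.

\subsection{Incentive constraints and belief threats}

Take a function $\pi\geq0$ on $C$ and a type $c$ with $\pi(c)>0$. At a price $P>c$, this type needs demand $\pi(c)/(P-c)$ to earn $\pi(c)$. Type $c'$ does not gain from that price and demand if
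\begin{align}
\label{safe}
\pi(c')\geq\frac{P-c'}{P-c}\,\pi(c).
\end{align}
Call $P$ \emph{safe} for $c$ under $\pi$ if (\ref{safe}) holds for all types $c'>c$, and \emph{tangent} at $c$ if it holds for all $c'\in C$. The fraction in (\ref{safe}) strictly increases in $P$ if $c'>c$ and strictly decreases if $c'<c$. By (A1), any $P\in(c,h(0,c)]$ is safe. The first lemma is the usual monotonicity of price in cost, extended to tangent prices that need not be played.

\begin{lemma}
\label{lem:sort}
In any equilibrium, if $(P,c)\in\Gamma_i$ and $\pi_i(c)>0$, then $P$ is tangent at $c$ under $\pi_i$. If $P$ is tangent at $c$ and $P'$ at $c'>c$ under the same $\pi$, then $P\leq P'$. If $\pi(\ch)=0$, then all safe prices are at most $\ch$.
\end{lemma}
\begin{proof}
If $P$ is optimal for $c$ and $\pi_i(c)>0$, then $P-c\geq\pi_i(c)$ and $d_i(P)=\pi_i(c)/(P-c)$, so (\ref{safe}) is the incentive constraint of $c'$. Optimal pairs are dense in $\Gamma_i$ and $\pi_i$ is continuous, which proves the first claim. Combining the two tangency conditions gives $\frac{P'-c'}{P'-c}\geq\frac{\pi(c')}{\pi(c)}\geq\frac{P-c'}{P-c}$, hence $P'\geq P$. The last claim is (\ref{safe}) with $c'=\ch$.
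\end{proof}

The next lemma is the only step towards uniqueness that uses a refinement. It says that a firm does at least as well as it would by charging a safe price, being recognised and winning all ties.

\begin{lemma}
\label{lem:secure}
Suppose an equilibrium passes D1, or there are two types and it passes the Intuitive Criterion. If $P$ is safe for $c$ under $\pi_i$, then $\pi_i(c)\geq(P-c)D_i(P,c)$.
\end{lemma}
\begin{proof}
Assume $D_i(P,c)>0$, as otherwise the claim is trivial. If $c=\ch$, then every $p<P$ yields demand at least $D_i(P,c)$ under any belief, and $p\uparrow P$ gives the claim. So let $c<\ch$. For $p\in(c,P)$ and $c'>c$, inequality (\ref{safe}) holds strictly at $p$, which implies
\begin{align}
\label{gstrict}
g_i(p,c')>g_i(p,c).
\end{align}
Thus D1 retains only types at most $c$, and every permitted belief gives type $c$ at least $(p-c)D_i(P,c)$. All but countably many prices have probability zero. Letting $p\uparrow P$ along these proves the claim for D1.

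Now let $C=\set{c,\ch}$ and $\phi(p):=(p-c)D_i(p,c)$, and suppose $\phi(P)>\pi_i(c)$. Since $D_i$ is nonincreasing, $\phi(P')>\pi_i(c)$ for some $P'\in(c,P)$. On $(c,P']$, the ratio $g_i(p,\ch)/g_i(p,c)$ exceeds one by (\ref{gstrict}), is infinite for $p\leq\ch$ and decreases for $p>\ch$. It is therefore at least some constant $\kappa>1$. Choose $\ell$ with $\pi_i(c)<\ell<\min\set{\kappa\pi_i(c),\phi(P')}$. By upper semicontinuity, there is a least $p^*\in(c,P']$ with $\phi(p^*)\geq\ell$.

For $p\in(c,p^*)$ we have $\phi(p)<\kappa\pi_i(c)$, so $D_i(p,c)<\kappa g_i(p,c)\leq g_i(p,\ch)$ and type $\ch$ is not retained. For $p$ close to $p^*$, type $c$ is retained and, when recognised, earns at least $(p-c)D_i(p^*,c)>\pi_i(c)$. The equilibrium fails the Intuitive Criterion.
\end{proof}

\subsection{General distribution of cost and quality}
\label{sec:general}

Pooling cannot persist, because the best type in a pool would attract more consumers if recognised. Once types are revealed, competition eliminates the profit of the worst.

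\begin{lemma}
\label{lem:sep}
Assume (A2). In any equilibrium passing D1:
\begin{enumerate}[(a)]
\item each firm's offer is a.s.\ $(P_i,\theta_i)$, with $P_i\geq\theta_i$;
\item $\pi_i(c)>0=\pi_i(\ch)$ for all $i$ and $c<\ch$;
\item if $c<\ch$, then $\pi_i(c)=(P-c)D_i(P,c)$ whenever $(P,c)\in\Gamma_i$, and no pair $(P,c)$ is an atom of every firm's strategy.
\end{enumerate}
\end{lemma}
\begin{proof}
First, rule out pooling at positive demand. For almost every price $P$ that firm $i$ sets, $P$ is optimal for $\mu_i(P)$-almost every type, hence by continuity for every type in the support of $\mu_i(P)$. Suppose $d_i(P)>0$ and this support has least element $c$ and another element $c'$. Then $P\geq c'$, so $\pi_i(c)>0$. Being optimal, $P$ is safe for $c$, and Lemma~\ref{lem:secure} gives $d_i(P)\geq D_i(P,c)$. With positive probability the offer $(P,\mu_i(P))$ has a marginal consumer $u$. This consumer has $h(u,c)\geq P\geq c'$, so (A2) and (A1) give
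\begin{align}
\label{marg}
h(u,c)>\int h(u,\cdot)\,d\mu_i(P)\geq P\geq c'\geq h(0,c).
\end{align}
Thus $u>0$, and $u$ strictly prefers $(P,c)$. It follows that $D_i(P,c)>d_i(P)$, a contradiction.

Second, show that all prices below $\ch$ attract demand. The following implication holds for any firm $j$ and number $p$.
\begin{quote}
$(*)$ If for every $\epsilon>0$, firm $j$ has positive expected sales on the event $\set{\theta_j>\ch-\epsilon,\ P_j>p-\epsilon}$, then $d_i(P)>0$ for all $i$ and all $P<p$.
\end{quote}
Indeed, by the first step, the best surplus available to these buyers is $h(v,\theta_j)-P_j$. For small $\epsilon$, uniform continuity makes this less than $h(v,\ch)-P$, so they would buy from $i$ at $P$ under any belief.

If some firm has $d_j(P_j)>0$ a.s., then $P_j\geq\theta_j$ a.s., and $(*)$ applies with $p=\ch$. Otherwise, by independence, with positive probability all firms set prices with $d_j(P_j)=0$. Almost no consumer buys on that event, so almost none has an offer with positive surplus. Any $P<\ch$ then attracts the consumers with $h(v,\ch)>P$, who have positive mass by (A1). In both cases $d_i(P)>0$ for all $i$ and $P<\ch$. Hence $\pi_i(c)>0$ for $c<\ch$, and no type prices below cost. A price with zero demand can be optimal only for $\ch$, so it also reveals the type. This proves (a).

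Third, (a) gives $\pi_i(\theta_i)\leq(P_i-\theta_i)D_i(P_i,\theta_i)$ a.s., and upper semicontinuity extends this inequality to all of $\Gamma_i$. Lemmas~\ref{lem:sort} and~\ref{lem:secure} give the reverse inequality whenever $\pi_i(c)>0$. If a pair $(P,c)$ is a profitable atom of every firm's strategy, then $d_i(P)=D_i(P,c)$ for all $i$. Each firm must then serve all $Q(P,c)>0$ willing buyers when all firms make this offer, which is impossible. This proves (c). The same conclusions hold for $c=\ch$ if $\pi_i(\ch)>0$ for all $i$.

Finally, suppose $\pi_j(\ch)=\delta>0$. Then a.s.\ $d_j(P_j)>0$ and $P_j\geq\theta_j+\delta$, so $(*)$ with $p=\ch+\delta$ gives $\pi_i(\ch)>0$ for all $i$. Let $\Ph$ be the highest price in $\bigcup_i\Gamma_i$. By Lemma~\ref{lem:sort}, $(\Ph,\ch)\in\Gamma_i$ for some $i$, so $\Ph>\ch$ and $D_i(\Ph,\ch)>0$. By (A2), a consumer willing to buy $(\Ph,\ch)$ strictly prefers any other offer $(P,c)$ with $P\leq\Ph$. Hence $(\Ph,\ch)$ is an atom for every rival of $i$. The same reasoning applied to a rival makes it an atom for $i$, contradicting the third step. This completes (b).
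\end{proof}

Lemmas~\ref{lem:sort} and~\ref{lem:sep} imply that if $P$ is tangent at $c<\ch$ under $\pi_j$, then a.s.
\begin{align}
\label{order}
\theta_j<c\ \Rightarrow\ P_j\leq P,\qquad \theta_j>c\ \Rightarrow\ P_j\geq P.
\end{align}

The following lemma is the key to excluding asymmetric equilibria. At the type where one firm's profit advantage over another is greatest, the leading firm is undercut by all better types of the trailing one. It then has no advantage in demand that could account for its higher profit.

\begin{lemma}
\label{lem:equal}
Assume (A2). In any equilibrium passing D1, all firms have the same profit function.
\end{lemma}
\begin{proof}
Suppose $\pi_j-\pi_i$ has a positive maximum, attained at $c$. By Lemma~\ref{lem:sep}, $c<\ch$. Let $a$ be the least price with $(a,c)\in\Gamma_j$, and put
\[
z:=D_j(a,c)=\frac{\pi_j(c)}{a-c}>0,\qquad b:=c+\frac{\pi_i(c)}{z}\in(c,a).
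\]
The maximum equals $(a-b)z$, and $a$ is tangent at $c$ under $\pi_j$. So for every type $c'$,
\begin{align}
\label{shift}
\pi_i(c')\geq\pi_j(c')-(a-b)z\geq(a-c')z-(a-b)z=(b-c')z.
\end{align}
Thus $b$ is tangent at $c$ under $\pi_i$.

Let $Y(P)$ be the probability that a consumer weakly prefers $(P,c)$ to not buying and to the offers of all firms other than $i$ and $j$. By (\ref{order}), the types of $i$ below $c$ price at most $b<a$, so all consumers strictly prefer their offers to $(a,c)$. The types of $j$ weakly above $c$ price at least $a$, so all consumers weakly prefer $(P,c)$ to their offers if $P\leq a$. Independence yields
\[
z\leq M(c)Y(a),\qquad D_i(P,c)\geq M(c)Y(P)\quad\text{for }P\leq a.
\]
If $a\leq h(0,c)$, then $a$ is safe for $c$ under $\pi_i$, and Lemma~\ref{lem:secure} gives $\pi_i(c)\geq(a-c)z=\pi_j(c)$, a contradiction. If $a>h(0,c)$, then any marginal consumer of $(a,c)$ is positive. Since $Y(a)>0$, it follows that $Y(b)>Y(a)$. Lemma~\ref{lem:secure} now gives $\pi_i(c)\geq(b-c)D_i(b,c)>(b-c)z=\pi_i(c)$, again a contradiction.
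\end{proof}

Denote the common profit function by $\pi$. For $c<\ch$, the safe prices form an interval $(c,T(c)]$ with $T(c)\leq\ch$. Its endpoint $T(c)$ is tangent, because it weakly exceeds a tangent price and raising $P$ relaxes (\ref{safe}) for $c'<c$. The next lemma shows that each type earns what it would get from its best safe price if it sold only when all rivals are worse. This property determines both profits and prices.

\begin{lemma}
\label{lem:char}
Assume (A2). In any equilibrium passing D1,
\begin{align}
\label{fix}
\pi(c)=M^+(c)^{n-1}\max\set{R(P,c):P\text{ is safe for $c$ under }\pi}\quad\text{for all }c<\ch.
\end{align}
A type $c<\ch$ with $\lambda(\set{c})>0$ draws its price from the cdf
\begin{align}
\label{cdf}
\sigma^c(P)=\frac{1}{\lambda(\set{c})}\max\set{0,\ M(c)-\left(\frac{\pi(c)}{R^*(P,c)}\right)^{\frac{1}{n-1}}},\qquad P\in(c,T(c)],
\end{align}
and almost every other type $c<\ch$ sets $T(c)$. At most one continuous function that is zero at $\ch$ and positive elsewhere on $C$ satisfies (\ref{fix}).
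\end{lemma}
\begin{proof}
Fix $c<\ch$ and let $S_j(P):=M^+(c)+\Pr(\theta_j=c,\ P_j\geq P)>0$. By (\ref{order}), types above $c$ price at least $T(c)$, so $D_i(P,c)\geq Q(P,c)\prod_{j\neq i}S_j(P)$ for $P\leq T(c)$. Equality holds if $P$ is tangent at $c$, because then types below $c$ price at most $P$, and by (A2) anyone willing to buy $(P,c)$ strictly prefers their offers. Lemmas~\ref{lem:secure} and~\ref{lem:sep} give
\begin{align}
\label{mix}
\pi(c)\geq R(P,c)\prod_{j\neq i}S_j(P)\ \text{ on }(c,T(c)],\quad\text{with equality if }(P,c)\in\Gamma_i.
\end{align}

If $\lambda(\set{c})=0$, then $S_j=M^+(c)$ and (\ref{fix}) follows at $c$. The sets of tangent prices at different types are ordered by Lemma~\ref{lem:sort}, so only countably many contain more than one price. Hence almost every type that is not an atom of $\lambda$ sets $T(c)$.

Now let $\lambda(\set{c})>0$, and suppose $S_i(P)>S_j(P)$. The support of the prices of $i$'s type $c$ then has a least point $P'$ in $[P,\infty)$, and $S_i(P')=S_i(P)>S_j(P')$. Equality in (\ref{mix}) for $i$ at $P'$ violates the inequality for $j$. So all $S_i$ equal one function $S$, which is continuous by Lemma~\ref{lem:sep}(c). Everywhere $S\geq M^+(c)$, with equality at the top of the support, so (\ref{mix}) implies (\ref{fix}).

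Since $S$ is nonincreasing, (\ref{mix}) also gives $R^*(P,c)S(P)^{n-1}\leq\pi(c)$ on $(c,T(c)]$. If the support has a point weakly below $P$, then equality holds, because the greatest such point $p$ has $S(p)=S(P)$. Otherwise $S(P)=M(c)$. Together these give (\ref{cdf}).

Finally, let $\pi$ and $\tilde\pi$ be two solutions of (\ref{fix}) in the stated class, and suppose $\pi-\tilde\pi$ has a positive maximum at $c$, so $c<\ch$. Let $a$ attain the maximum in (\ref{fix}) for $\pi$. Put $z:=M^+(c)^{n-1}Q(a,c)=\pi(c)/(a-c)$ and $b:=c+\tilde\pi(c)/z<a$. The calculation (\ref{shift}) for $c'>c$ shows that $b$ is safe for $c$ under $\tilde\pi$. If $a\leq h(0,c)$, then so is $a$, and $\tilde\pi(c)\geq\pi(c)$. If $a>h(0,c)$, then $Q(b,c)>Q(a,c)$, and $\tilde\pi(c)\geq M^+(c)^{n-1}R(b,c)>(b-c)z=\tilde\pi(c)$. Both are contradictions.
\end{proof}

It remains to prove existence. For finitely many types $c_1<\dots<c_K$, the equilibrium is built from the worst type to the best. Write $M_k:=M(c_k)$, start from $\Pi_K:=0$ and $a_K:=c_K$, and for $k=K-1,\dots,1$ define
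\begin{align}
\label{rec}
\begin{aligned}
t_k&:=\min\set{P\geq c_{k+1}:(P-c_{k+1})Q(P,c_k)M_{k+1}^{n-1}=\Pi_{k+1}},\\
\Pi_k&:=M_{k+1}^{n-1}R^*(t_k,c_k),\\
a_k&:=\min\set{P\geq c_k:R(P,c_k)M_k^{n-1}=\Pi_k}.
\end{aligned}
\end{align}
Let $b_k$ be the least maximiser of $R(\cdot,c_k)$ on $[c_k,t_k]$. Since $Q(\cdot,c_k)\geq Q(\cdot,c_{k+1})$ and $M_k>M_{k+1}$, the Intermediate Value Theorem shows inductively that these numbers exist, with $\Pi_k>0$ and $c_k<a_k<b_k\leq t_k\leq a_{k+1}$. The price $t_k$ acts as a cap that keeps the next worse type from imitating $c_k$.

\begin{lemma}
\label{lem:finite}
Let $C$ be finite. With or without (A2), there is a symmetric equilibrium passing D1 in which type $c_K$ sets the price $c_K$, and type $c_k<c_K$ earns $\pi(c_k)=\Pi_k$ and mixes within $[a_k,b_k]$ according to (\ref{cdf}). The belief at each $P$ is a point mass on a type $\beta(P)$ that minimises $g_i(P,\cdot)$ and is nondecreasing in $P$.
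\end{lemma}
\begin{proof}
For $k<K$, let $x_k:=(\Pi_k-\Pi_{k+1})/(c_{k+1}-c_k)$ and $z_k(P):=Q(P,c_k)M_{k+1}^{n-1}$. By construction,
\begin{align*}
\Pi_k&\geq(t_k-c_k)z_k(t_k), & \Pi_{k+1}&=(t_k-c_{k+1})z_k(t_k),\\
\Pi_k&=(b_k-c_k)z_k(b_k), & \Pi_{k+1}&\geq(b_k-c_{k+1})z_k(b_k).
\end{align*}
Subtracting gives $0<z_k(t_k)\leq x_k\leq z_k(b_k)$. Hence the price
\[
T_k:=c_k+\Pi_k/x_k=c_{k+1}+\Pi_{k+1}/x_k
\]
lies in $[b_k,t_k]$, and $T_k$ strictly increases in $k$. Put $T_0:=0$ and $T_K:=\infty$, and define $g$ from the profits $\Pi_k$. Then $g(P,c_k)\leq g(P,c_{k+1})$ for $P<T_k$, and the reverse holds for $P\geq T_k$. So $c_k$ minimises $g(P,\cdot)$ on $[T_{k-1},T_k)$. Set $\beta(P):=c_k$ on this interval.

The expression in (\ref{cdf}) with $\pi(c_k)=\Pi_k$ is continuous and nondecreasing, equals zero up to $a_k$, and equals one on $[b_k,t_k]$. As $[a_k,b_k]\subset[T_{k-1},T_k]$ and $T_{K-1}=c_K$, the beliefs obey Bayes' rule. Because $\beta$ is nondecreasing, it is optimal for consumers to split equally among the cheapest firms whenever these give nonnegative surplus. The resulting demand $d$ is nonincreasing and vanishes above $\ch$. Below $\ch$,
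\begin{align}
\label{dem}
d(P)=Q(P,\beta(P))\Pr(P_i\geq P)^{n-1}.
\end{align}

For $k<K$ and $P\in[T_{k-1},T_k)$, (\ref{cdf}) and (\ref{dem}) give $(P-c_k)d(P)\leq\Pi_k$. Equality holds at almost every price of type $c_k$, because its cdf is locally constant where $R<R^*$. Thus $d(P)\leq g(P,c_k)=\min_l g(P,c_l)$, and no type gains from a price below $\ch$. By monotonicity of $d$, none gains from $\ch$ either, and higher prices sell nothing. The profile is an equilibrium whose beliefs are concentrated on types retained by D1.
\end{proof}

A general distribution is handled by rounding costs up to a finite set and passing to the limit. Distinct types do not merge in the limit, because a common price cannot bring them different demands.

\begin{lemma}
\label{lem:exist}
For every $\lambda$, a symmetric equilibrium passing D1 exists.
\end{lemma}
\begin{proof}
Let $\gamma(t)$, $t\in(0,1)$, be the quantile function of $\lambda$. Let $\gamma^N(t)$ be the greatest element of $C$ in the cell $(\frac{m-1}{N},\frac{m}{N}]$, $m\in\mathbb{Z}$, that contains $\gamma(t)$. For uniform $t$, the distribution of $\gamma^N(t)$ has a finite support $C^N\subset C$. This set contains $\ch$ and comes within $2/N$ of every type, so it has at least two elements for large $N$.

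Apply Lemma~\ref{lem:finite} to this distribution. Let $p^N$ be the quantile function of price, $\beta^N$ the belief and $d^N$ the demand, and put $\pi^N(c):=\sup_P(P-c)d^N(P)$ for all $c\in C$. Price and type are jointly distributed as $(p^N(t),\gamma^N(t))$. The functions $p^N,\beta^N$ are monotone and the $\pi^N$ are 1-Lipschitz, and all are uniformly bounded. By the theorems of Helly and Arzel\`a--Ascoli, along a subsequence $p^N\to p$ and $\beta^N\to\beta$ pointwise, and $\pi^N\to\pi$ uniformly. Here $p\leq\ch$, $\pi(\ch)=0$ and $\beta(P)=\ch$ for $P\geq\ch$. Prices weakly exceed costs, so (\ref{dem}) gives $d^N(P)\geq Q(P,\ch)\lambda([P,\ch])^{n-1}$ for $P<\ch$. Therefore $\pi(c)>0$ for $c<\ch$.

Call $t$ \emph{regular} if $\gamma(t)<\ch$ and, for all large $N$, the price $p^N(t)$ is optimal for $\gamma^N(t)$, reveals that type and has demand $Q(p^N(t),\gamma^N(t))(1-t)^{n-1}$. Almost every $t$ with $\gamma(t)<\ch$ is regular, and almost every $t$ with $\gamma(t)=\ch$ has $p(t)=\ch$. For regular $t$, let $x(t):=Q(p(t),\gamma(t))(1-t)^{n-1}>0$. Taking limits,
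\begin{align}
\label{lim}
\pi(c)\geq(p(t)-c)x(t)\ \text{ for all }c\in C,\quad\text{with equality at }c=\gamma(t).
\end{align}
In particular $p(t)>\gamma(t)$. If regular $s<t$ had $p(s)=p(t)$, then $x(s)>x(t)$, and (\ref{lim}) for $s$ would fail at $c=\gamma(t)$. So $p$ strictly increases on the regular points.

Let every firm play $(p(t),\gamma(t))$, and let consumers hold the belief $\beta$ and choose as in Lemma~\ref{lem:finite}. If $t$ is regular and $P'<p(t)<P''$, then $\beta^N(P')\leq\gamma^N(t)\leq\beta^N(P'')$ for large $N$. Hence $\beta(p(t))=\gamma(t)$ unless $\beta$ jumps at $p(t)$, which happens for only countably many regular $t$. Bayes' rule therefore holds.

The price distribution has no atoms below $\ch$, so demand there is given by (\ref{dem}) and equals $\lim d^N(P)$. It follows that $(P-c)d(P)\leq\pi(c)$ for $P<\ch$, and as before for all $P$. For almost every regular $t$ we have $p(t)<\ch$ and $d(p(t))=x(t)$, so by (\ref{lim}) the bound is attained a.s. The profile is an equilibrium. Its profit function equals $\pi$ almost everywhere, hence by continuity everywhere on $C$.

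To verify D1, it suffices that $\beta(P)$ minimises $g(P,\cdot)$. For $P\geq\ch$ this follows from $g(P,\ch)=0$, and for $P\leq\cl$ all types have $g=\infty$. Let $\cl<P<\ch$, and approximate any type $c<P$ by elements of $C^N$. The minimising property of $\beta^N(P)$ gives in the limit
\[
(P-c)\,\pi(\beta(P))\leq(P-\beta(P))\,\pi(c).
\]
As $\pi(c)>0$, this implies $\beta(P)\leq P<\ch$. The left side is then positive, so $\beta(P)<P$ and $g(P,\beta(P))\leq g(P,c)$. Types $c\geq P$ have $g(P,c)=\infty$.
\end{proof}

The lemmas combine into the main result.

\begin{thm}
\label{thm:main}
Assume (A1) and (A2). For any $n\geq2$ and any nondegenerate $\lambda$ with compact support, an equilibrium passing D1 exists, and (\ref{fix}) has exactly one continuous solution $\pi$ that is zero at $\ch$ and positive elsewhere. If $C$ is finite, then $\pi(c_k)=\Pi_k$, given by (\ref{rec}). In every equilibrium passing D1:
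\begin{enumerate}[(a)]
\item prices a.s.\ reveal types, and type $c$ of each firm earns $\pi(c)$;
\item at each firm, a type $c<\ch$ with $\lambda(\set{c})>0$ mixes according to (\ref{cdf}), and almost every other type $c<\ch$ sets its highest safe price $T(c)$;
\item if $\lambda(\set{\ch})>0$, then type $\ch$ a.s.\ sets the price $\ch$ at two or more firms, and a price weakly above $\ch$ at the rest.
\end{enumerate}
Thus the joint distribution of transaction price and quality is unique. If $n=2$ or $\lambda(\set{\ch})=0$, then so are the firms' strategies.
\end{thm}
\begin{proof}
Lemmas~\ref{lem:finite} and~\ref{lem:exist} give existence. Lemmas~\ref{lem:sep}--\ref{lem:char} then give the claims about $\pi$, as well as (a) and (b). In (c), prices are at least $\ch$ by Lemma~\ref{lem:sep}. If fewer than two firms' worst types set $\ch$ a.s., then for some $i$ and $\epsilon>0$, with positive probability all rivals of $i$ are revealed as $\ch$ and price above $\ch+\epsilon$. A price slightly above $\ch$ then gives $\pi_i(\ch)>0$, a contradiction. So no trade occurs above $\ch$, and the freedom left in (c) does not affect the price or quality that a consumer obtains.
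\end{proof}

With finitely many types, signalling leaves gaps in the price distribution. For $k\leq K-2$, (A1) gives $h(0,c_{k+1})\leq h(0,c_k)\leq c_{k+1}<a_{k+1}<h(\vh,c_{k+1})$, so (A2) implies $Q(a_{k+1},c_k)>Q(a_{k+1},c_{k+1})$. Hence $b_k\leq t_k<a_{k+1}$. Demand jumps when the belief improves, and only a discrete price cut deters imitation.

\subsubsection{Comparison to markets in which everyone buys}

The requirement $h(0,c)\leq c'$ in (A1) cannot simply be dropped. Let $n=2$, let the costs $0$ and $1$ be equally likely, and let $h(v,0)=v+10$ and $h(v,1)=v+4$. Suppose firm 1 pools on the price $3$, while firm 2 sets $1$ if its cost is $0$ and sets $2$ otherwise. These offers give the surpluses $v+4$, $v+9$ and $v+2$. Firm 1's types earn $3/2$ and $1$, and firm 2's earn $1$ and $0$.

Whatever the belief, firm 2 cannot gain from a price of at most $1$. Firm 1 cannot gain from a price of at most $3$, because its demand above the price $1$ is at most $1/2$. At each firm's higher prices, D1 retains the bad type, and that belief results in no sales. This asymmetric equilibrium with pooling therefore passes D1.

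\subsection{Two types and the Intuitive Criterion}
\label{sec:two}

Let there be a good type $c_G$ with probability $\mu_0\in(0,1)$ and a bad type $c_B>c_G$. The Intuitive Criterion can then replace D1 by Lemma~\ref{lem:secure}. Assumption (A2) can be dropped as well, because a consumer indifferent to quality exposes a pool to ordinary undercutting.

\begin{thm}
\label{thm:two}
Assume (A1) and two types. For any $n\geq2$, an equilibrium passing the Intuitive Criterion exists. In every such equilibrium, bad types earn zero and price as in Theorem~\ref{thm:main}(c). Each good type earns $(1-\mu_0)^{n-1}R^*(c_B,c_G)$ and draws its price from the cdf
\[
\sigma^{G}(P)=\frac{1}{\mu_0}\max\set{0,\ 1-(1-\mu_0)\left(\frac{R^*(c_B,c_G)}{R^*(P,c_G)}\right)^{\frac{1}{n-1}}},\qquad P\in(c_G,c_B].
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:finite} gives existence. Take any equilibrium passing the Intuitive Criterion.

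First, a.s.\ whenever a bad type sells at a price $P$, some consumer $u$ weakly prefers $(P,c_B)$ to not buying and to all $n$ offers in the market. This is clear if $P$ reveals the type. If firm $i$ pools at $P$, then $P\geq c_B$ and $d_i(P)=D_i(P,c_G)$ by Lemma~\ref{lem:secure}. If the pooled offer had, with positive probability, a marginal consumer $u$ with $h(u,c_G)>h(u,c_B)$, then (\ref{marg}) would hold and imply $D_i(P,c_G)>d_i(P)$. So the marginal consumer a.s.\ values the two types equally, which proves the claim.

Consequently, a bad type sells only when no firm is cheaper. Moreover, whenever it sells, any firm would attract the consumers near $u$ with a lower price, under any belief. This establishes $(*)$ from the proof of Lemma~\ref{lem:sep}. As there, $d_i(P)>0$ for all $i$ and $P<c_B$, and if one bad type earns a positive profit, then all do.

Second, suppose all do. Let $\Ph$ be the highest price in $\bigcup_i\Gamma_i$, so that $(\Ph,c_B)\in\Gamma_i$ for some $i$. Almost every price $P$ of this bad type satisfies $\pi_i(c_B)\leq(P-c_B)\prod_{j\neq i}\Pr(P_j\geq P)$. Taking such prices converging to $\Ph$ shows that every rival has an atom at $\Ph$. By Lemma~\ref{lem:sort}, so does every rival's bad type. Repeating the argument for a rival, all bad types have an atom at $\Ph$, and they sell there only on the event that all firms set $\Ph$.

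If some firm $j$ pools at $\Ph$, then $d_j(\Ph)=D_j(\Ph,c_G)$. It serves all buyers on that event, and the other firms' bad types earn zero. If no firm pools at $\Ph$, then by Lemma~\ref{lem:secure} each serves all $Q(\Ph,c_B)>0$ buyers on that event. Both are contradictions.

Third, bad types thus earn zero and price at least $c_B$. Good types earn a positive profit and set safe prices, which form the interval $(c_G,c_B]$. Prices set below $c_B$ reveal the good type, so on this interval $D_i(P,c_G)=Q(P,c_G)\prod_{j\neq i}S_j(P)$, where $S_j(P)=\Pr(P_j\geq P)$. Since $d_i\leq D_i(\cdot,c_G)$, Lemma~\ref{lem:secure} and upper semicontinuity give (\ref{mix}) with $\pi_i(c_G)$ on the left. They also show that good types win all ties, so no price is an atom for all of them.

At firm $j$'s lowest price, $S_j=1\geq S_i$, and therefore $\pi_i(c_G)\geq\pi_j(c_G)$. The good types' profits are thus equal. The derivation of (\ref{fix}) and (\ref{cdf}) from (\ref{mix}) in Lemma~\ref{lem:char} now applies with $T(c_G)=c_B$ and yields the stated formulas. Prices set above $c_B$ reveal the bad type, so the argument for Theorem~\ref{thm:main}(c) is unchanged.
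\end{proof}

If $n=2$, $c_G=0$ and $R(\cdot,c_G)$ increases on $[0,c_B]$, then $R^*=R$ and Theorem~\ref{thm:two} reduces to Theorem~9 of \citet{heinsalu2019}. In general, the good type skips any price at which monopoly profit is below its value at some lower price, so its prices may stay bounded away from $c_B$.

\subsubsection{Comparison to three or more types}

With a third type, the worst type may hope to be taken for the best after a price cut, while an intermediate type can count at most on being taken for itself. The Intuitive Criterion may then fail to break a pool, as in the single-sender games of \citet{cho+kreps1987}. The next result shows that this happens for every number of competitors.

\begin{prop}
\label{prop:three}
Let $n\geq2$ and $C=\set{c_1,\dots,c_K}$ with $K\geq3$. Suppose the valuations $h_k:=h(\cdot,c_k)$ satisfy (A1) and $h_1>\dots>h_K$ on $[0,\vh]$. Hold fixed the valuations, the type probabilities and $c_1,\dots,c_{K-1}$. If $c_K-c_{K-1}>0$ is small enough, then (A1) and (A2) hold, and an equilibrium in which the two worst types of every firm pool on a price above $c_K$ passes the Intuitive Criterion.
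\end{prop}
\begin{proof}
Lowering $c_K$ preserves (A1), because $h_{K-1}(0)<h_{K-2}(0)\leq c_{K-1}$. The strict ranking gives (A2). Let $\hat h$ be the average of $h_{K-1}$ and $h_K$, weighted by the prior. Choose $P_0\in(c_{K-1},h_K(\vh))$ with $P_0-c_{K-1}<\min_v[\hat h(v)-h_K(v)]$, and let $c_K<P_0$. Define
\begin{gather*}
d_0:=\tfrac1nM_{K-1}^{n-1}\Pr(\hat h(v)\geq P_0),\qquad \Pi_k:=(P_0-c_k)d_0\quad\text{for }k=K-1,K,\\
E:=\set{P\in[c_{K-1},P_0]:R(P,c_{K-1})M_{K-1}^{n-1}\geq\Pi_{K-1}}.
\end{gather*}
The set $E$ is compact, contains $P_0$ but not $c_{K-1}$, and does not depend on $c_K$. Put $a_{K-1}:=\min E$ and $T_{K-1}:=P_0$. Let the two worst types set $P_0$. For $k\leq K-2$, obtain $\Pi_k$, $T_k$ and the strategies from (\ref{rec}) as in Lemma~\ref{lem:finite}. As there, $c_k$ minimises $g(P,\cdot)$ on $[T_{k-1},T_k)$ for every $k$.

Let the belief be given by Bayes' rule at $P_0$, be $c_K$ on $E\setminus\set{P_0}$, and be $c_k$ on the rest of $[T_{k-1},T_k)$. Ties are split equally. By the choice of $P_0$, an offer $(P,c_K)$ with $P\geq c_{K-1}$ is worse for every consumer than the pooled offer, hence than every equilibrium offer, and sells nothing. At $P_0$, demand is $d_0=\min_l g(P_0,c_l)$. At the remaining prices, the belief is some $c_k<c_K$, and demand is $Q(P,c_k)\Pr(P_i\geq P)^{n-1}\leq g(P,c_k)=\min_l g(P,c_l)$. This inequality follows as in Lemma~\ref{lem:finite} for $k\leq K-2$, and from $P\notin E$ for $k=K-1$. Each type $c_k$ earns $\Pi_k$ from its own prices, so the profile is an equilibrium.

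Outside $E$, the belief minimises $g(P,\cdot)$, so it is retained whenever any type is. On $E$, we have $h_{K-1}(0)<P<h_{K-1}(\vh)$, which implies $Q(P,c_1)>Q(P,c_{K-1})$. By compactness, if $c_K$ is close enough to $c_{K-1}$, then for all $P\in E$,
\[
(P-c_K)D_i(P,c_1)\geq(P-c_K)Q(P,c_1)M_{K-1}^{n-1}>\Pi_{K-1}>\Pi_K.
\]
The Intuitive Criterion therefore retains $c_K$ on $E$.
\end{proof}

\section{Conclusion}

When lower cost goes with higher quality and the least keen consumers are priced out, the prediction that better products are cheaper depends neither on duopoly nor on two quality levels. For i.i.d.\ types, D1 selects one outcome, in which each type's prices are capped by the need to deter imitation by worse types.

The number of types determines which refinement is needed. The Intuitive Criterion always suffices for two types, but for each larger finite number there are markets in which it lets the worst types pool above cost. The proof of symmetry relies on firms drawing their types independently from the same distribution. Markets with correlated types or firm-specific priors are not covered here.

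\end{document}
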